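\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}_{\mu,L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\renewcommand{\labelitemi}{$\diamond$}

\title{Stochastic gradient descent:\\ undecidable convergence and the limits of\\ computer-aided analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm can decide whether plain mini-batch stochastic gradient descent (SGD), with a given cyclic schedule of positive step-sizes, converges on all well-conditioned noiseless least-squares problems. From any Turing machine we compute a schedule. If the machine runs forever, SGD converges linearly on every problem of the class, whatever the dimension and the sampling distribution. If the machine halts, SGD diverges exponentially, in mean square on a sum of two quadratics and almost surely on a larger finite sum. As a consequence, no family of checkable certificates, such as potential functions or semidefinite hierarchies, captures all true guarantees for SGD. For general smooth convex losses with a common minimizer, we also show that a dimension-free $O(1/N)$ guarantee is undecidable for methods whose coefficients depend on the sampled indices.
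\end{abstract}

\section{Introduction}
We consider stochastic minimization problems
\begin{equation}\label{eq:opt}\tag{Opt}
\min_{x\in\R^d}\ \{f(x)\equiv\E_i f_i(x)\},
\end{equation}
where all the $f_i$ share a minimizer $x_\star$, together with the basic iteration
\begin{equation}\label{eq:sgd}\tag{SGD}
x_k=x_{k-1}-\frac{\gamma_k}{b}\sum_{j=1}^b f'_{i_{k,j}}(x_{k-1}),
\end{equation}
where the $i_{k,j}$ are independent samples. A \emph{schedule} is a batch size $b$ and a list of positive rational step-sizes $\gamma_1,\dots,\gamma_T$, repeated cyclically.

Taylor and Bach~\cite{TB} showed that the search for convergence proofs of such methods can be handed over to a computer. Their procedure is exact for any given family of quadratic potential functions. When it fails, one has to try a richer family or a narrower class of problems. This raises the question behind their program: \emph{is there a systematic procedure that always finds the true worst-case behavior?}

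Quadratic problems are the natural first test. Without noise, a schedule converges on all quadratics with spectrum in $[\mu,L]$ exactly when $|\prod_t(1-\gamma_t\lambda)|<1$ on that interval, which is easily checked. We show that sampling noise makes the same question undecidable.

\subsection{Preliminaries}
Fix rationals $0<\mu<L$. The class $\Q$ consists of the problems~\eqref{eq:opt}, in all finite dimensions, with $f_i(x)=\frac12\ip{x-x_\star}{H_i(x-x_\star)}$ and
\begin{equation}\label{eq:class}
H_i\succeq0,\qquad \mu I\preceq H:=\E_iH_i\preceq LI,\qquad \E_i[H_iH^{-1}H_i]\preceq 2H .
\end{equation}
The last condition bounds the statistical condition number of~\cite{Jain} by $2$. The ranks of the $H_i$ and the distribution of $i$ are otherwise arbitrary. We write
\[
B_i:=H_i-H=H^{1/2}W_iH^{1/2},\qquad\text{so that}\qquad \E W_i=0,\quad \E W_i^2\preceq I .
\]
A \emph{two-component problem} has $i$ uniform on $\{1,2\}$. In that case the last condition in~\eqref{eq:class} follows from the first.

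Matrices carry the Frobenius inner product and norm $\nf{\cdot}$. The symbol $\nr{\cdot}$ denotes the Euclidean norm of a vector, and the operator norm of a matrix or of a linear map between matrices.

\subsection{Contributions}
\begin{theorem}\label{thm:main}
There is an algorithm that maps each Turing machine to a schedule $(b;\gamma_1,\dots,\gamma_T)$ with the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt, then for every problem in $\Q$, every $x_0$ and every $k\ge0$,
\[ \E\nr{x_{kT}-x_\star}^2\le \sqrt d\;2^{-k}\,\nr{x_0-x_\star}^2 . \]
\item[(ii)] If the machine halts, then for some two-component problem in $\Q$, some $x_0\ne x_\star$ and every $k\ge 0$,
\[ \E\nr{x_{kT}-x_\star}^2\ge 2^{k}\,\nr{x_0-x_\star}^2 . \]
Moreover, for some finite sum in $\Q$ and some $x_0$, the distance $\nr{x_k-x_\star}$ grows exponentially almost surely.
\end{enumerate}
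\end{theorem}

The errors in (i) are summable, so convergence is also almost sure. Hence convergence on $\Q$ is undecidable in mean square, in probability and almost surely. Repeating the period shows that the worst-case contraction per period cannot be approximated within any fixed factor.

Corollary~\ref{cor:proofs} draws the consequences for proof techniques. Theorem~\ref{thm:word} treats smooth convex losses and sublinear rates. Table~\ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Problems & Indistinguishable behaviors & Sections\\
\midrule
\eqref{eq:sgd} & $\Q$, or its two-component part & linear rate / mean-square divergence & \ref{sec:design}, \ref{app:block}\\
\eqref{eq:sgd} & $\Q$, or its finite sums & linear rate / almost sure divergence & \ref{sec:design}, \ref{app:as}\\
Index-dependent & smooth convex, common minimizer & $O(1/N)$ / no vanishing bound & \ref{sec:convex}, \ref{app:word}\\
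\bottomrule
\end{tabular}
\caption{Settings in which worst-case convergence is shown to be undecidable.}\label{tab:summary}
\end{table}

\subsection{Prior works}
\paragraph{Stochastic gradients for least squares.} Analyses based on second-moment operators are classical; see~\cite{DB,Jain}. Cyclic step-sizes for noiseless quadratics go back to~\cite{Young}. For constant step-sizes, the last iterate under interpolation has been the subject of much recent work~\cite{DD,SK}.

\paragraph{Computer-assisted analyses.} Performance estimation~\cite{DT} and integral quadratic constraints~\cite{LRP} turn worst-case analyses into semidefinite programs. Stochastic versions rely on jump systems~\cite{HSR}, potential functions~\cite{TB} or expected Gram matrices~\cite{RCH}. For unstructured noise and a finite horizon, exact answers are now available: Grimmer and Shen~\cite{GS} give a closed form for short steps, and Hu and Ouyang~\cite{HO} give a semidefinite program of polynomial size. Theorem~\ref{thm:main} shows that no comparable characterization exists for the long-run behavior of SGD on sampled quadratics.

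\paragraph{Undecidability.} Boundedness of adversarially ordered matrix products is undecidable~\cite{BT}. In that problem the matrices are the input, and the growth rate can still be approximated to any accuracy. Our input is a list of scalars, the order is random, and approximation is impossible. Computability questions for noncommutative norms and positivity were studied in~\cite{FNT,MSZ}.

Our source of hardness is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen~\cite{MIP}. We also borrow the description of quantum correlations by inner products of positive semidefinite matrices~\cite{LP,SV}. The new work lies in making SGD test such correlations, although it stores one vector, never sees the sampled indices, and faces an arbitrary distribution. We know of no published undecidability result for SGD over a class of problems.

\subsection{Organization}
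Section~\ref{sec:moments} introduces second-moment maps. Section~\ref{sec:design} constructs the schedules and derives the consequences for proof techniques. Section~\ref{sec:convex} turns to smooth convex losses. The longer verifications are deferred to the appendix, whose content is outlined in Appendix~\ref{app:read}.

\section{Second moments of stochastic gradient descent}\label{sec:moments}
For a possibly random matrix $K$, define
\[
\cp{K}(X):=\E[KXK^\top],\qquad \nr{K}_*^2:=\max\{\nr{\E K^\top K},\nr{\E KK^\top}\}.
\]
The adjoint of $\cp K$ is $\cp{K^\top}$. Sums and compositions of such maps have the same form. We use three elementary facts.
\begin{itemize}
\item For deterministic $A,A'$, we have $\nr{AKA'}_*\le\nr A\,\nr K_*\nr{A'}$.
\item Since $\ip{Y}{KXK'^\top}=\ip{YK'}{KX}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\nr{\cp K}\le\nr K_*^2,\qquad \nr{\cp K-\cp{K'}}\le(\nr K_*+\nr{K'}_*)\,\nr{K-K'}_* .
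\end{equation}
\item The norm of $\cp K$ is attained at a positive semidefinite matrix. Indeed, split the singular values evenly to write $X=X_1X_2^\top$ and $Y=Y_1Y_2^\top$. Then
\[ \ip{Y}{\cp KX}=\E\ip{Y_1^\top KX_1}{Y_2^\top KX_2}\le\prod_{j=1,2}\ip{Y_jY_j^\top}{\cp K(X_jX_j^\top)}^{1/2}, \]
where $\nf{X_jX_j^\top}=\nf X$ and $\nf{Y_jY_j^\top}=\nf Y$.
\end{itemize}
On $\Q$, the matrices $\Sigma_k=\E(x_k-x_\star)(x_k-x_\star)^\top$ satisfy $\Sigma_k=\Phi_{\gamma_k}(\Sigma_{k-1})$, with
\begin{equation}\label{eq:step}
\Phi_\gamma=\cp{I-\gamma H}+\frac{\gamma^2}{b}\cp{B_i}.
\end{equation}
Each $\Phi_\gamma$ is self-adjoint. Thus, if a list of steps has second-moment map $\Theta$, the reversed list has map $\Theta^*$. The list followed by its reversal has map $\Theta^*\Theta$, whose spectral radius is $\nr\Theta^2$. It therefore suffices to control the norm of $\Theta$.

\section{Design methodology for hard schedules}\label{sec:design}
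We first describe operations that step-sizes can implement. We then combine them into a map whose norm detects whether a two-player game has a perfect quantum strategy.

\subsection{Implementing a program}
A \emph{labelled channel} with $m$ labels consists of
\begin{itemize}
\item orthogonal projections $Q_1,\dots,Q_m$ on $\R^d$ that sum to $I$,
\item one more orthogonal projection $P$,
\item a random $d\times d$ matrix $V$ with $\nr V_*\le1$.
\end{itemize}
For $\varphi,\psi\in\R^m$ and $t\in\R^2$, put $Q(\varphi)=\sum_a\varphi_aQ_a$ and $D(t)=t_1P+t_2(I-P)$. A \emph{block} is a map
\begin{equation}\label{eq:block}
\B(\varphi,\psi,t)=\cp{Q(\varphi)VD(t)}+\cp{Q(\varphi\psi)VD(t)},
\end{equation}
where $\varphi\psi$ is the entrywise product. A \emph{program} $\Pi$ is a finite composition of blocks and adjoints of blocks, with computable real parameters, in which the factor applied last is a block. A program can be evaluated on any labelled channel.

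We call a channel \emph{pure} if $\R^d=\mathcal K\oplus\mathcal K$, $V(u,v)=(0,u)$, $P=R\oplus0$ and $Q_a=Q_a^0\oplus Q_a^0$. Here $R$ is any orthogonal projection on $\mathcal K$, and need not commute with the $Q^0_a$.

\begin{proposition}\label{prop:impl}
Given a program $\Pi$ and a rational $\eta>0$, one can compute a batch size and a list of positive rational step-sizes whose second-moment map $\Theta$ has the following properties.
\begin{enumerate}
\item[(a)] For every problem in $\Q$, there is a labelled channel for which $\nr{\Theta-\Pi}\le\eta$.
\item[(b)] For every pure channel, there is a two-component problem for which $\nr{\Theta-\Pi}\le\eta$. Its Hessian $H$ has spectrum in $(\mu,L)$, and $W_1^2=I$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:block}; here is the idea. Many steps of size $1/L$ isolate the eigenvalues of $H$ near $\mu$, and many steps of size $1/\mu$ isolate those near $L$. When one run follows the other, almost nothing survives except what the noise carries from one end of the spectrum to the other. This transfer is $V$. The projections $P$ and $Q_a$ distinguish nearby eigenvalues at the two ends. The two terms of~\eqref{eq:block} come from two different times at which the transfer can take place.

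\subsection{A program that tests a game}
\subsubsection{Step I: a quadratic penalty}
We describe a two-player game by $m$ labels, partitioned into $s$ \emph{questions}. Each question belongs to one player, and its labels are the possible answers. A referee draws a pair of questions, one for each player, from a known distribution. The players lose if their answers form a \emph{rejected} pair. We list rejected pairs only for pairs of questions that have positive probability.

The finite-dimensional quantum strategies include the following. Take a matrix $Y$ with $\nf Y=1$, and matrices $M_a\succeq0$ with $\sum_{a\in e}M_a=I$ for each question $e$. The answers $(a,a')$ are then given with probability $\nf{M_a^{1/2}YM_{a'}^{1/2}}^2$.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen~\cite{MIP}]\label{thm:mip}
From a Turing machine one can compute a game such that:
\begin{itemize}
\item if the machine halts, there are orthogonal projections $E_a$ on some $\R^{d_0}$ with $\sum_{a\in e}E_a=I$ for every question $e$, and $E_aE_{a'}=0$ for every rejected pair;
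\item otherwise, every finite-dimensional quantum strategy wins with probability at most $1/2$.
\end{itemize}
\end{theorem}
The first item is the perfect projective and consistent strategy constructed in~\cite{MIP}. We restrict it to the support of the shared state and identify $\mathbb C^n$ with $\R^{2n}$.

Fix such a game, let $\lambda=1/s$, and let $\chi_e\in\{0,1\}^m$ be the indicator of question $e$. For $Y\succeq0$ and projections $Q_a$ summing to $I$, put
\[
A_a=Y^{1/2}Q_aY^{1/2},\qquad w_\varphi(Y)=\ip{Y}{Q(\varphi)YQ(\varphi)}=\Big\lVert\sum_a\varphi_aA_a\Big\rVert_F^2 .
\]
Define the penalty
\begin{equation}\label{eq:pen}
\Delta(Y)=\sum_e\Big\lVert\sum_{a\in e}A_a-\lambda Y\Big\rVert_F^2+\sum_{(a,a')\text{ rejected}}\ip{A_a}{A_{a'}} .
\end{equation}
All of its terms are nonnegative.

\begin{lemma}\label{lem:round}
If the machine does not halt, then $\Delta(Y)\ge\Delta_0:=\lambda^2/625$ whenever $Y\succeq0$ and $\nf Y=1$.
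\end{lemma}
\begin{proof}
Suppose that $\zeta:=\sqrt{\Delta(Y)}/\lambda\le1/25$. The matrices $S_e=\lambda^{-1}\sum_{a\in e}A_a$ satisfy $\nf{S_e-Y}\le\zeta$. For $a\in e$, let $M_a=\lambda^{-1}S_e^{-1/2}A_aS_e^{-1/2}$, with the inverse taken on the range of $S_e$. Add the projection onto $\ker S_e$ to one of these matrices. Then
\[ \sum_{a\in e}M_a=I,\qquad A_a=\lambda S_e^{1/2}M_aS_e^{1/2}. \]
Fix questions $e,e'$ and set $K=S_e^{1/2}S_{e'}^{1/2}$. For $a\in e$ and $a'\in e'$,
\[ \nf{M_a^{1/2}KM_{a'}^{1/2}}^2=\lambda^{-2}\ip{A_a}{A_{a'}}. \]
For positive semidefinite $S,Y$, the Schatten $4$-norm satisfies $\nr{S^{1/2}-Y^{1/2}}_4\le\nf{S-Y}^{1/2}$; see~\cite{Ando}. H\"older's inequality then gives
\[ \nf{K-Y}\le\sqrt\zeta\,\big(\sqrt{1+\zeta}+1\big)\le3\sqrt\zeta . \]
Consider the seminorm $X\mapsto(\sum\nf{M_a^{1/2}XM_{a'}^{1/2}}^2)^{1/2}$, where the sum runs over rejected pairs in $e\times e'$. It is at most $\nf X$, and its value at $K$ is at most $\zeta$. The strategy $(Y,M)$ therefore loses on $(e,e')$ with probability at most $(\zeta+3\sqrt\zeta)^2<1/2$. This holds for every pair of questions, contradicting Theorem~\ref{thm:mip}.
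\end{proof}

\subsubsection{Step II: measuring the penalty}
Since $\sum_aA_a=Y$, we can write $\Delta(Y)=\sum_{a,a'}\Lambda_{aa'}\ip{A_a}{A_{a'}}$ with $\Lambda$ symmetric. The first sum in~\eqref{eq:pen} contributes the positive semidefinite matrix $\sum_e\chi_e\chi_e^\top-\lambda\one\one^\top$, of norm at most $m$. The second contributes a matrix with entries in $\{0,\frac12\}$. Hence $\nr\Lambda\le3m/2\le2^m$.

Let $\psi_1,\dots,\psi_m$ be the columns of $(2^mI-\Lambda)^{1/2}$. As $\sum_{\sigma\in\{\pm1\}^m}\sigma\sigma^\top=2^mI$, we obtain
\begin{equation}\label{eq:split}
\sum_{j=1}^mw_{\psi_j}(Y)-\sum_{\sigma\in\{\pm1\}^m}w_\sigma(Y)=-\Delta(Y).
\end{equation}
We need maps that reward $w_{\psi_j}$ and maps that penalize $w_\sigma$. For $0<\varepsilon<1/2$, let $\V=\cp V$ and $D=(I-2\varepsilon P)^{1/4}$, and define
\[
\mathcal E=\V\cp P\V^*,\qquad \mathcal M_j=\mathrm{Id}+\varepsilon\cp{Q(\psi_j)},\qquad \mathcal C_\sigma=\cp{Q(\sigma)}\V\cp D\V^*\cp{Q(\sigma)} .
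\]
These are built from blocks:
\begin{align*}
\mathcal M_j\mathcal E&=\B(\one,\sqrt\varepsilon\psi_j,(1,0))\;\B(\one,0,(1,1))^*,\\
\mathcal C_\sigma&=\B(\sigma,0,((1-2\varepsilon)^{1/4},1))\;\B(\sigma,0,(1,1))^* .
\end{align*}
Our program, with any fixed order inside each product, is
\[ \Pi=\Big(\prod_\sigma\mathcal C_\sigma\Big)\Big(\prod_j\mathcal M_j\mathcal E\Big). \]

\begin{lemma}\label{lem:gap}
One can compute $\varepsilon>0$ from the game so that:
\begin{itemize}
\item if the machine does not halt, $\nr\Pi^2\le1-\Delta_0\varepsilon$ on every labelled channel;
\item if the machine halts, $\nr\Pi^2\ge1-\Delta_0\varepsilon/2$ on some pure channel.
\end{itemize}
\end{lemma}
\begin{proof}
All implicit constants below are computable and depend only on $m$.

\emph{Two inequalities valid for every channel.} Let $Z$ be symmetric and let $F\succeq0$. For every $X$, we have $\ip{X}{F^2\V^*(Z)}=\E\ip{XV^\top}{F^2V^\top Z}$ and $\E\nf{XV^\top}^2\le\nf X^2$. This gives the second inequality in
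\begin{equation}\label{eq:key}
\nf{F\,\V^*(Z)F}^2\le\nf{F^2\V^*(Z)}^2\le\ip{Z}{\V(F^4)Z}.
\end{equation}
The first holds because $\nf{FXF}^2=\Tr(F^2XF^2X)$ for symmetric $X$.

Put $R=\V(P)$, so that $0\preceq R\preceq\V(I)\preceq I$. Let $Y$ be symmetric and $G=Q(\sigma)$. Applying~\eqref{eq:key} with $(F,Z)=(P,Y)$ and $(D,GYG)$ gives
\begin{equation}\label{eq:E}
\nf{\mathcal EY}^2\le\ip Y{RY},\qquad \nf{\mathcal C_\sigma Y}^2\le\nf Y^2-2\varepsilon\nf{R^{1/2}GY}^2 .
\end{equation}
Next, $w_\sigma(Y)=\ip{GY}{YG}$ differs from $\ip{GYR}{RYG}$ by at most $2\nf Y\nf{(I-R)Y}$. Also,
\[ \ip{GYR}{RYG}=\Tr\big((YGR)^2\big)\le\nf{RGY}^2\le\nf{R^{1/2}GY}^2 . \]
Combining these facts yields
\begin{equation}\label{eq:C}
\nf{\mathcal C_\sigma Y}^2\le\nf Y^2-2\varepsilon w_\sigma(Y)+4\varepsilon\nf Y\nf{(I-R)Y}.
\end{equation}

\emph{The machine does not halt.} We may assume that $\nr\Pi^2\ge1-\varepsilon$. Let the norm be attained at $Y_0\succeq0$ with $\nf{Y_0}=1$, and follow $Y_0$ through the factors of $\Pi$. We have
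\begin{equation}\label{eq:M}
\nf{\mathcal M_jY}^2=\nf Y^2+2\varepsilon w_{\psi_j}(Y)+O(\varepsilon^2)\nf Y^2 .
\end{equation}
The other factors are contractions, so each of them can lower the squared norm by only $O(\varepsilon)$. They are also self-adjoint and positive semidefinite, and any such map $\mathcal T$ satisfies $\nf{Y-\mathcal TY}^2\le\nf Y^2-\nf{\mathcal TY}^2$. Thus all intermediate matrices are within $O(\sqrt\varepsilon)$ of $Y_0$.

The first factor applied is $\mathcal E$. By~\eqref{eq:E},
\[ \nf{(I-R)Y_0}^2\le\ip{Y_0}{(I-R)Y_0}=O(\varepsilon). \]
We now add~\eqref{eq:C} and~\eqref{eq:M} along the program and use~\eqref{eq:split}:
\[ \nr\Pi^2\le1-2\varepsilon\Delta(Y_0)+O(\varepsilon^{3/2}). \]
Lemma~\ref{lem:round} gives the claim for small $\varepsilon$.

\emph{The machine halts.} Let $\mathcal K=(\R^{d_0})^m$, and let $Q^0_a$ project onto the $a$th component. The map $Ju=(\sqrt\lambda E_au)_a$ is an isometry, since $\sum_aE_a=sI$. Take the pure channel with $R=JJ^\top$, and let $Y=R/\sqrt{d_0}$, placed on the second copy of $\mathcal K$. Then $A_a=\lambda JE_aJ^\top/\sqrt{d_0}$, so $\Delta(Y)=0$.

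On matrices supported on that copy, $\mathcal E=\cp R$ is self-adjoint and fixes $Y$. With $G=Q(\sigma)$,
\[ \mathcal C_\sigma X=X-\tfrac\varepsilon2(GRGX+XGRG)+O(\varepsilon^2)\nf X . \]
Moreover $\ip Y{GRGY}=w_\sigma(Y)$. Expanding $\Pi$ to first order and using~\eqref{eq:split} gives
\[ \nr\Pi\ge\ip Y{\Pi Y}=1-\varepsilon\Delta(Y)+O(\varepsilon^2)=1+O(\varepsilon^2). \qedhere\]
\end{proof}

\subsubsection{Step III: proof of Theorem~\ref{thm:main}}
Multiply $\Pi$ by $(1-3\Delta_0\varepsilon/4)^{-1/2}$, which amounts to rescaling $\varphi$ in one block. Apply Proposition~\ref{prop:impl} with a sufficiently small $\eta$. We obtain a list of steps and a computable $\theta\in(0,1)$ such that:
\begin{itemize}
\item if the machine does not halt, $\nr\Theta\le1-\theta$ on all of $\Q$;
\item if it halts, $\nr\Theta\ge1+\theta$ on some two-component problem.
\end{itemize}
Choose $N$ with $(1-\theta)^{2N}\le1/2$ and $(1+\theta)^{2N}\ge3$. One period of the schedule consists of $N$ repetitions of the list followed by its reversal. Its map is $\Phi=(\Theta^*\Theta)^N$.

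In the first case,
\[ \E\nr{x_{kT}-x_\star}^2=\Tr\,\Phi^k(\Sigma_0)\le\sqrt d\,\nf{\Phi^k(\Sigma_0)}\le\sqrt d\,2^{-k}\nr{x_0-x_\star}^2 . \]
In the second case, let $Y\succeq0$ attain the norm of $\Theta$. Then $\Phi(Y)=\rho Y$ with $\rho\ge3$. Scale $Y$ so that $\nr Y=1$, and let $x_0-x_\star$ be a top eigenvector of $Y$. Then
\[ \E\nr{x_{kT}-x_\star}^2\ge\ip Y{\Phi^k(\Sigma_0)}=\rho^k\nr{x_0-x_\star}^2 . \]
Appendix~\ref{app:as} turns this problem into one with almost sure divergence. \qed

\subsection{Consequences for computer-aided proofs}
A \emph{certificate system} is an algorithm that reads a schedule and a finite string, and accepts only if the schedule converges in mean square on all of $\Q$. The string may encode a potential function, a solution at any level of a semidefinite hierarchy, or a formal proof in any sound, effectively axiomatized theory.

\begin{corollary}\label{cor:proofs}
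\begin{enumerate}
\item[(a)] For every certificate system, some schedule satisfies the guarantee of Theorem~\ref{thm:main}(i) but has no certificate.
\item[(b)] Some schedule satisfies the guarantee of Theorem~\ref{thm:main}(i), while for every $k$,
\[ v_k:=\sup\big\{\E\nr{x_{kT}-x_\star}^2:\ \text{two-component problems in }\Q,\ \nr{x_0-x_\star}=1\big\}\ge2^k . \]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Otherwise we could decide halting by running the machine while searching for a certificate for its schedule.

(b) Compress $H_1$ and $H_2$ to the span of all products of at most $kT$ of them applied to $x_0-x_\star$. This preserves the class and the first $kT$ iterates. So $v_k$ is attained in dimension at most $2^{kT+1}$, and the statement $v_k<2^k$ is decidable by Tarski's theorem~\cite{Tarski}. If the machine halts, this statement fails for every $k$. If it held for some $k$ whenever the machine does not halt, halting would again be decidable.
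\end{proof}

The potentials of~\cite{TB} and the performance estimation problems of~\cite{DT} produce bounds that do not depend on $d$. For the schedule in (b), every such bound on the distance to $x_\star$ grows exponentially. Yet SGD reduces the expected squared distance by a factor $\epsilon$ within $\lceil\log_2(\sqrt d/\epsilon)\rceil$ periods.

\section{Smooth convex minimization for over-parametrized models}\label{sec:convex}
One may hope that dimension-free guarantees over all smooth convex functions are easier to decide. We now consider the setting of~\cite[Section~4]{TB}: $f=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$, where the $f_i$ are convex, $L$-smooth and share a minimizer. Here we allow the coefficients to depend on recently sampled indices.

Let $\mathcal R_i(x)=x-\frac2Lf_i'(x)$. For a word $w$ over $\{1,\dots,n\}$, let $\mathcal R_w$ apply the corresponding steps from left to right. A \emph{word method} is specified by a finite list $\mathcal W$ of nonempty words that contains all the words $ii$. One round maps $x_k$ to $x_{k+1}$ as follows.
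\begin{enumerate}
\item For each $w\in\mathcal W$ in turn, draw $|w|$ uniform indices. If they spell $w$, replace $x$ by $\frac12(x+\mathcal R_wx)$.
\item Draw a uniform index $i$ and replace $x$ by $\mathcal R_ix$.
\end{enumerate}
This can be run with two stored vectors and one gradient per sample.

\begin{theorem}\label{thm:word}
Every word method satisfies exactly one of the following statements, and no algorithm decides which.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, in every dimension and on every such problem,
\[ \sum_{k\ge0}\E[f(x_k)-f_\star]\le CL\nr{x_0-x_\star}^2 . \]
\item[(ii)] For every $N$, there is a problem with $x_0\ne x_\star$ on which every run satisfies $f(x_k)-f_\star\ge\frac{L}{4n}\nr{x_0-x_\star}^2$ for all $k\le N$.
\end{enumerate}
\end{theorem}
In case (i), an iterate chosen uniformly among the first $N$ has an $O(1/N)$ guarantee. In case (ii), it has no vanishing guarantee. The proof, given in Appendix~\ref{app:word}, uses the word problem for groups and is independent of Theorem~\ref{thm:mip}.

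\section{Conclusion}
Computer-aided analyses can be exact relative to a chosen form of proof. Our results show that no choice of that form is sufficient for all schedules of SGD, even on least squares.

\paragraph{Batch size one.} By~\eqref{eq:step}, mini-batching has the same second moments as replacing $B_i$ by $B_i/\sqrt b$. The mean-square statements of Theorem~\ref{thm:main} therefore also hold for single-sample SGD, provided the constant $2$ in~\eqref{eq:class} is replaced by $1+1/b$ and is part of the input. This is because the proof of (i) uses only $\mu I\preceq H\preceq LI$ and $\E W_i^2\preceq I$.

\paragraph{Application to coordinate descent.} Split the coordinates into two blocks with projections $\mathbf U_1,\mathbf U_2$, and use the oracle $2\mathbf U_if'(x)$ on a quadratic $f$. Then $H^{1/2}(x_k-x_\star)$ follows~\eqref{eq:sgd} on a two-component problem with $W_1=\mathbf U_1-\mathbf U_2$. Every symmetric involution has this form in a suitable basis, including the one in Proposition~\ref{prop:impl}(b). Convergence of $\E f(x_k)$ to $f_\star$ is thus undecidable for mini-batch two-block coordinate descent as well.

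\paragraph{Limitations.} Our schedules have very long periods, very large batches, and some steps far above $2/L$. They say nothing against the analysis of any particular practical schedule. The results also require unbounded dimension. We leave open single-sample SGD on the fixed class $\Q$, and a version of Theorem~\ref{thm:word} for coefficients that ignore the sampled indices.

\begin{thebibliography}{99}\small
\bibitem{Ando} T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. \emph{Math. Z.} 197, 1988.
\bibitem{BT} V. Blondel and J. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 2000.
\bibitem{DB} A. D\'efossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}, 2015.
\bibitem{DD} M. Derezi\'nski and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
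\bibitem{DT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
\bibitem{FNT} T. Fritz, T. Netzer and A. Thom. Can you compute the operator norm? arXiv:1207.0975, 2012.
\bibitem{GS} B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem{HSR} B. Hu, P. Seiler and A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. \emph{COLT}, 2017.
\bibitem{HO} H. Hu and Y. Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831, 2026.
\bibitem{Jain} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. \emph{COLT}, 2018.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020; see also \emph{Commun. ACM} 64(11), 2021.
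\bibitem{LP} M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{MSZ} A. Mehta, W. Slofstra and Y. Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617, 2023.
\bibitem{Miller} C. F. Miller III. Decision problems for groups: survey and reflections. In \emph{Algorithms and Classification in Combinatorial Group Theory}, Springer, 1992.
\bibitem{RCH} A. Rubbens, S. Colla and J. Hendrickx. Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466, 2025.
\bibitem{SK} M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
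\bibitem{SV} J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math. Program.} 162, 2017.
\bibitem{Tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{TB} A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. \emph{COLT}, 2019.
\bibitem{Young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.} 32, 1953.
\end{thebibliography}

\appendix
\section{How to read the appendix}\label{app:read}
Appendix~\ref{app:block} proves Proposition~\ref{prop:impl}. Appendix~\ref{app:as} proves the almost sure statement of Theorem~\ref{thm:main}. Appendix~\ref{app:word} proves Theorem~\ref{thm:word} and can be read on its own.

In Appendix~\ref{app:block}, parameters are chosen in the following order: a tolerance $\xi$, finitely many polynomials, and finally a large integer $r$. Every estimate is uniform over $\Q$, and in particular does not depend on the dimension. Every implicit constant and rate of convergence is computable from the quantities chosen earlier, which makes the construction effective.

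\section{Proof of Proposition~\ref{prop:impl}}\label{app:block}
\subsection{Polynomials that read labels}
Positive step-sizes produce only polynomials with real roots. The next lemma shows that this is enough to assign arbitrary weights to finitely many labels.

\begin{lemma}\label{lem:poly}
Given $m$, $\xi>0$ and a finite set of vectors in $\R^m$, there are
\begin{itemize}
\item disjoint Borel sets $J_1,\dots,J_m$ in a bounded interval $[0,z_{\max}]$, and points $z_a\in J_a\cap(0,\xi]$;
\item computable nonconstant polynomials $g\ge0$ and $q_\varphi$, one for each vector $\varphi$, all of whose roots lie in $[0,\infty)$,
\end{itemize}
such that $g\le1$ on $\bigcup_aJ_a$ and $g(z_a)=1$. Moreover, with $\tilde\varphi=\sum_a\varphi_a1_{J_a}$, for all given vectors $\varphi,\psi$ and all $z\ge0$,
\begin{equation}\label{eq:poly}
e^{-z}g(z)\,|q_\varphi-\tilde\varphi|(z)\le\xi,\qquad e^{-z}g(z)\,|q_\varphi q_\psi-\tilde\varphi\tilde\psi|(z)\le\xi .
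\end{equation}
\end{lemma}
\begin{proof}
Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, and let $\tau_a=\cos\frac{a\pi}{m+1}$ for $0\le a\le m+1$. Put
\[ p_\varphi(\tau)=(1-\tau^2)\Big(\ell_\varphi(\tau)+M\prod_{a=1}^m(\tau-\tau_a)\Big), \]
where $\ell_\varphi$ has degree less than $m$ and is chosen so that $p_\varphi(\tau_a)=\varphi_a$ for $1\le a\le m$. For large $M$, the second factor changes sign near each of $\tau_1,\dots,\tau_m$. All roots of $p_\varphi$ then lie in $[-1,1]$.

Partition $[-1,1]$ into cells $I_0,\dots,I_{m+1}$ according to the nearest node $\tau_a$. Let $\hat\varphi=\sum_{a=1}^m\varphi_a1_{I_a}$. The functions $p_\varphi-\hat\varphi$ and $p_\varphi p_\psi-\hat\varphi\hat\psi$ are bounded, and they vanish continuously at all nodes. Away from the nodes, $|\mathrm{Ch}_{m+1}|<1$. Hence, for a large even power $h$ of $\mathrm{Ch}_{m+1}$, their products with $h$ are at most $\xi$ in absolute value on $[-1,1]$.

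For a large integer $k$, set
\[ \tau(z)=\mathrm{Ch}_{k^2}(1-2z/k^3),\quad g=h\circ\tau,\quad q_\varphi=p_\varphi\circ\tau,\quad J_a=\{z\in[0,k^3]:\tau(z)\in I_a\}. \]
For $c\in[-1,1]$, all roots of $\mathrm{Ch}_{k^2}-c$ lie in $[-1,1]$. So all roots of $g$ and $q_\varphi$ lie in $[0,k^3]$. On this interval,~\eqref{eq:poly} holds by the choice of $h$.

For $z>k^3$, we have $|\tau(z)|\le(4z/k^3)^{k^2}\le e^{4z/k}$. Thus $e^{-z}$ times any fixed polynomial in $\tau(z)$ tends to zero uniformly on $z>k^3$ as $k\to\infty$. This proves~\eqref{eq:poly}. Finally,
\[ z_a=k^3\sin^2\frac{a\pi}{2k^2(m+1)}\le\frac{\pi^2}{4k} \]
satisfies $\tau(z_a)=\tau_a$.
\end{proof}

Apply the lemma to the vectors $\varphi,\psi$ appearing in the program. Apply it again, with two labels, to its vectors $t$. Objects from the second application are marked with a bar.

\subsection{Filters and transfers}
Let $r$ be a large integer, and set
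\[ b=4^r,\quad \delta=2^{-r},\quad U=\frac{H-\mu I}{L-\mu},\quad \tilde B=\frac{B_i}{L-\mu},\quad Z=r(I-U),\quad \bar Z=r^2U . \]
Then $0\preceq U\preceq I$ and $\nr{\tilde B}_*\le L/(L-\mu)$. The \emph{step with root} $c\in[0,1]$ has size $\gamma=1/(\mu+c(L-\mu))$. By~\eqref{eq:step}, its map is $\gamma^2(L-\mu)^2\mathcal S_c$, where
\[ \mathcal S_c=\cp{c-U}+\delta^2\cp{\tilde B}. \]
We ignore positive scalar factors until Appendix~\ref{app:scale}. For $n=O(r^2)$ steps, expanding the product gives
\begin{equation}\label{eq:expand}
\mathcal S_{c_n}\cdots\mathcal S_{c_1}=\cp{K_0}+\delta^2\sum_{j=1}^n\cp{K_j}+O(r^4\delta^4),
\end{equation}
where
\[ K_0=\prod_l(c_l-U),\qquad K_j=\prod_{l>j}(c_l-U)\;\tilde B\;\prod_{l<j}(c_l-U). \]
We repeatedly use $U^r\preceq e^{-Z}$ and $(I-U)^{r^2}\preceq e^{-\bar Z}$.

\paragraph{Filters.} Let $q$ be a fixed polynomial with roots $y_l\ge0$. Take $r$ steps with root $0$, and one step with root $1-y_l/r$ for each $l$. After multiplication by a scalar of order $r^{2\deg q}$,~\eqref{eq:expand} becomes
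\begin{equation}\label{eq:top}
\cp{q(Z)U^r}+o(1).
\end{equation}
In the same way, $r^2$ steps with root $1$ and the steps with roots $y_l/r^2$ give
\begin{equation}\label{eq:bottom}
\cp{q(\bar Z)(I-U)^{r^2}}+o(1).
\end{equation}
Both maps are bounded uniformly in $r$.

\paragraph{Transfers.} Write $q(z)=\pm\ell^{-1}\prod_{l=1}^p(z-y_l)$ with $\ell>0$ and $p\ge1$. Use the following four runs of roots, in this order:
\[ \underbrace{1,\dots,1}_{r^2},\qquad \underbrace{\tfrac\ell r,\tfrac1r,\dots,\tfrac1r}_{p},\qquad \underbrace{1-\tfrac{y_1}r,\dots,1-\tfrac{y_p}r}_{p},\qquad \underbrace{0,\dots,0}_{r}. \]
Let $V_0=U^rW_i(I-U)^{r^2}$ and $\nu=\sqrt{\mu L}/(L-\mu)$. We claim that~\eqref{eq:expand}, multiplied by $r^{2p}/(2\nu^2\ell^2\delta^2)$, equals
\begin{equation}\label{eq:transfer}
\cp{V_0}+\cp{q(Z)V_0}+o(1).
\end{equation}

First, $\nr{K_0}\le\max_{u\in[0,1]}u^r(1-u)^r=\delta^2$. So both $\cp{K_0}$ and the remainder in~\eqref{eq:expand} are negligible.

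Call the roots in the first and third runs \emph{high}, and the others \emph{low}. All factors $c_l-U$ have norm at most one. For fixed $v$, the product of $U^r$ with $v$ high factors has norm $O(r^{-v})$. So does the product of $(I-U)^{r^2}$ with $v$ low factors. The following bounds on $\nr{K_j}_*$ follow.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Position of step $j$ & Bound\\
\midrule
first run, followed by $v$ steps of that run & $O(r^{-p-\min(v,2)})$\\
second run, preceded by $v$ steps of that run & $O(r^{-p-v})$\\
third run, followed by $v$ steps of that run & $O(r^{-p-v})$\\
fourth run, preceded by $v$ steps of that run & $O(r^{-p-\min(v,2)})$\\
\bottomrule
\end{tabular}
\end{center}
At most four positions have $v=1$, and $O(r^2)$ have $v\ge2$. Their total contribution to $r^{2p}\sum_j\nr{K_j}_*^2$ is $O(r^{-2})$. Only the four positions with $v=0$ remain.

To evaluate them, note that for every fixed polynomial $\pi$,
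\[ \nr{\pi(Z)U^{r-1}(I-U)}=O(1/r),\qquad \nr{rU(I-U)^{r^2-1}\pi(rU)}=O(1/r). \]
Up to errors $O(1/r)$, we may therefore make the following replacements in $r^pK_j$.
\begin{itemize}
\item To the left of $W_i$: replace $H^{1/2}$ by $\sqrt L$, each factor from the second run by $-1$, and $U^{r-1}$ by $U^r$.
\item To the right of $W_i$: replace $H^{1/2}$ by $\sqrt\mu$, each factor from the third run by $1$, and $(I-U)^{r^2-1}$ by $(I-U)^{r^2}$. Replace $r^p$ times the product of the whole second run by $\ell$.
\end{itemize}
Also, $r^p$ times the product of the whole third run is exactly $\pm\ell q(Z)$. The last position of the first run and the first position of the second thus give
\[ r^pK_j=\pm\nu\ell\,q(Z)V_0+O(1/r). \]
The last position of the third run and the first position of the fourth give
\[ r^pK_j=\pm\nu\ell\,V_0+O(1/r). \]
Now~\eqref{eq:lip} proves~\eqref{eq:transfer}.

\subsection{Blocks}
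For a block $\B(\varphi,\psi,t)$, apply the filter~\eqref{eq:bottom} with $\bar g\bar q_t$, then the transfer with $q_\psi$, then the filter~\eqref{eq:top} with $gq_\varphi$. The result is $\cp K+\cp{q_\psi(Z)K}+o(1)$, where
\[ K=(gq_\varphi)(Z)\,U^{2r}\,W_i\,(I-U)^{2r^2}\,(\bar g\bar q_t)(\bar Z). \]
With $J=\bigcup_aJ_a$ and $\bar J=\bar J_1\cup\bar J_2$, define
\begin{equation}\label{eq:V}
V=(1_Jg)(Z)\,U^{2r}\,W_i\,(I-U)^{2r^2}\,(1_{\bar J}\bar g)(\bar Z).
\end{equation}
Let $P=1_{\bar J_1}(\bar Z)$, let $Q_a=1_{J_a}(Z)$ for $a\ge2$, and let $Q_1=I-\sum_{a\ge2}Q_a$. Since $\nr{W_i}_*\le1$, this is a labelled channel, and it is \emph{the same for all blocks}. By~\eqref{eq:poly},
\[ \nr{K-Q(\varphi)VD(t)}_*=O(\xi),\qquad \nr{q_\psi(Z)K-Q(\varphi\psi)VD(t)}_*=O(\xi), \]
with constants that depend only on the program. Adjoints of blocks are obtained by reversing the steps.

Concatenating these lists, we get a second-moment map $\Theta_0$ and a computable scalar $\kappa>0$, independent of the problem, such that
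\begin{equation}\label{eq:kappa}
\kappa\Theta_0=\Pi+O(\xi)+o(1).
\end{equation}

\subsection{Normalization and pure channels}\label{app:scale}
The scalar $\kappa$ is the product of the normalizing factors above, divided by the product of $\gamma^2(L-\mu)^2$ over all steps. Each block has $2r^2$ steps with $\gamma(L-\mu)=1-\mu/L<1$, and $O(r)$ further steps with $\gamma(L-\mu)\le L/\mu$. Hence $\kappa\to\infty$ as $r\to\infty$.

Append one step of size $\sqrt\kappa/L$. Its map is
\[ \kappa\big(\cp{H/L-\kappa^{-1/2}I}+\delta^2\cp{B_i/L}\big)=\kappa\big(\cp{H/L}+o(1)\big). \]
The $Q_a$ commute with $H$, and~\eqref{eq:V} gives $\nr{(I-H/L)V}_*=O(1/r)$. Since the last factor of $\Pi$ is a block, $\cp{H/L}\Pi=\Pi+o(1)$. By~\eqref{eq:kappa}, the complete list has map
\[ \Theta=\Pi+O(\xi)+o(1). \]
Choose $\xi$ small and then $r$ large. Finally, $\Theta$ is a polynomial in the step-sizes whose coefficients are uniformly bounded over $\Q$. We can therefore round the steps to positive rationals with an arbitrarily small uniform error. This proves (a).

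For (b), take a pure channel on $\mathcal K\oplus\mathcal K$, and let $W_1=-W_2$ exchange the two copies. Define $H$ through
\[ U=\frac{\bar z_1R+\bar z_2(I-R)}{r^2}\ \oplus\ \Big(I-\frac1r\sum_az_aQ_a^0\Big). \]
The matrices $H_i=H^{1/2}(I+W_i)H^{1/2}$ form a two-component problem, and $H$ has spectrum in $(\mu,L)$.

For large $r$, $1_J(Z)$ vanishes on the first copy and $1_{\bar J}(\bar Z)$ vanishes on the second. So~\eqref{eq:V} is the map $(u,v)\mapsto(0,u)$, multiplied on the two sides by the weights $(1-z_a/r)^{2r}$ and $(1-\bar z_a/r^2)^{2r^2}$. These weights lie in $[1-2\xi,1]$. The projections $P$ and $Q_a$ agree with those of the pure channel on the first and second copy, respectively. Every block is thus within $O(\xi)$ of its value on the pure channel, which proves (b). \qed

\section{Almost sure divergence}\label{app:as}
Let $H\pm B$ be the divergent two-component problem of Section~\ref{sec:design}. We enlarge it so that a typical trajectory follows the second moments.

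\paragraph{A small perturbation.} Let $\mathcal A=\{\pm\sqrt j/b:j=0,\dots,b^2\}$. For each step $\gamma_t$ and each $\alpha\in\mathcal A$, the function $c\mapsto\det(I-c\gamma_t(H+\alpha B))$ is a nonzero polynomial. After multiplying $H$ and $B$ by a suitable $c$ close to $1$, all the matrices $I-\gamma_t(H+\alpha B)$ are invertible. The problem stays in $\Q$, and we still have $\Phi(Y)=\rho Y$ for some nonzero $Y\succeq0$ and some $\rho\ge2$.

\paragraph{The enlarged problem.} Let $\Omega_1,\dots,\Omega_n$ be real symmetric, pairwise anticommuting matrices with $\Omega_j^2=I$. Tensor products of Pauli matrices provide such matrices on $\R^{2^n}$. The $2n$ equally likely Hessians
\[ H\otimes I\pm B\otimes\Omega_j \]
define a finite sum in $\Q$, with $x_\star=0$. A step multiplies the iterate by
\[ (I-\gamma H)\otimes I-\gamma B\otimes\Xi,\qquad \Xi=\frac1b\sum_{l=1}^b\pm\Omega_{j_l}. \]
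By anticommutation, $\Xi^2$ is a scalar matrix, and the spectrum of $\Xi$ lies in $\mathcal A$. The step matrices and their inverses are therefore bounded independently of $n$.

\paragraph{Concentration.} With probability at least $1-b^2/n$, the indices $j_l$ are distinct, and then $\Xi^2=I/b$. For any vector $x$, the vectors $(I\otimes\Omega_j)x$ are orthogonal and have norm $\nr x$. Bessel's inequality gives, for any $x'$,
\[ \E\ip{x'}{(I\otimes\Xi)x}^2\le\frac{\nr x^2\nr{x'}^2}{bn}. \]
Let $x^+$ be the result of one step from $x$, and let $X$ be a fixed symmetric $d\times d$ matrix. Expanding the square shows that
\[ \ip{x^+}{(X\otimes I)x^+}-\ip{x}{(\Phi_\gamma(X)\otimes I)x}\longrightarrow0 \]
in probability as $n\to\infty$, uniformly over $\nr x\le1$. Here $\Phi_\gamma$ is the map of the two-component problem. Apply this to each of the $T$ steps. As $\Phi^*(Y)=\rho Y$, the random matrix $K$ of one period satisfies, in the same sense,
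\begin{equation}\label{eq:conc}
\nr{Kx}_Y^2-\rho\nr x_Y^2\longrightarrow0,\qquad\text{where }\nr x_Y^2:=\ip x{(Y\otimes I)x}.
\end{equation}

\paragraph{Growth.} Expanding~\eqref{eq:step} over one period gives $\Phi=\sum_S\cp{K_S}$ with deterministic $K_S$, where $S$ ranges over subsets of the $T$ steps. The identity $\sum_SK_SYK_S^\top=\rho Y$ shows that each $K_S$ preserves the range of $Y$. The matrix $K$ is a sum of tensor products whose first factors are the $K_S$. It thus preserves $\mathrm{range}(Y)\otimes\R^{2^n}$.

On this subspace, $\nr\cdot_Y$ is equivalent to the Euclidean norm, with constants independent of $n$. Start from a nonzero point in it. Each increment of $\log\nr{x_{kT}}_Y^2$ is at least $-C$, with $C$ independent of $n$. By~\eqref{eq:conc}, it is at least $\log(3/2)$ with conditional probability at least $1-p_n$, where $p_n\to0$.

Choose $n$ such that $(1-p_n)\log(3/2)>Cp_n$. The increments then stochastically dominate an i.i.d.\ sequence with positive mean. The strong law of large numbers gives almost sure exponential growth along periods. Since the inverse steps are bounded, the same holds along all iterations. \qed

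\section{Proof of Theorem~\ref{thm:word}}\label{app:word}
Let $G$ be the group with generators $s_1,\dots,s_n$ and relators $\mathcal W$. We show that (i) holds when $G$ is trivial and that (ii) holds otherwise. The two statements are clearly incompatible. Throughout, $x_\star=0$.

\paragraph{Trivial group.} Each $\mathcal R_i$ is nonexpansive and fixes $0$, so no operation of the method increases $\nr x$. The parallelogram identity gives
\begin{equation}\label{eq:km}
\nr y^2-\nr{\tfrac12(y+\mathcal R_wy)}^2\ge\tfrac14\nr{y-\mathcal R_wy}^2 .
\end{equation}
Since $G$ is trivial and $\mathcal W$ contains all squares, each one-letter word can be reduced to the empty word by finitely many insertions and deletions of words of $\mathcal W$. For one such move, nonexpansiveness gives
\[ \nr{\mathcal R_{uwv}x-\mathcal R_{uv}x}\le\nr{\mathcal R_w(\mathcal R_ux)-\mathcal R_ux}. \]
Thus $\nr{\mathcal R_ix-x}$ is at most a sum of such terms over finitely many pairs $(u,w)$, which depend only on the method.

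Let $h$ exceed the length of each of these words $u$, and set
\[ \omega(x)=\nr x^2-\E\big[\nr{x_{k+h}}^2\mid x_k=x\big]. \]
Consider the event that no averaging occurs during $|u|$ rounds, the final steps of those rounds spell $u$, and the first averaging of the next round uses $w$. Its probability is positive and depends only on the method. By~\eqref{eq:km}, we obtain $\nr{\mathcal R_ix-x}^2\le C_1\omega(x)$. Considering a round without averaging likewise gives $\nr x^2-\nr{\mathcal R_ix}^2\le C_2\omega(x)$. By convexity,
\[ f_i(x)-f_i(0)\le\ip{f_i'(x)}x=\tfrac L4\big(\nr x^2-\nr{\mathcal R_ix}^2+\nr{x-\mathcal R_ix}^2\big)\le\tfrac L4(C_1+C_2)\,\omega(x). \]
Statement (i) follows from the telescoping bound $\sum_k\E\,\omega(x_k)\le h\nr{x_0}^2$.

\paragraph{Nontrivial group.} Take orthonormal vectors $e_g$ indexed by the ball of radius $N+1+\max_{w\in\mathcal W}|w|$ in $G$. Let $S_ie_g=e_{gs_i}$ when $gs_i$ lies in the ball, and $S_ie_g=e_g$ otherwise. Each $S_i$ is a symmetric permutation matrix. The functions
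\[ f_i(x)=\tfrac L4\ip x{(I-S_i)x} \]
are convex, $L$-smooth and minimized at $0$, and they satisfy $\mathcal R_i=S_i$.

Start at the vector indexed by the identity. During the first $N$ rounds, every averaging leaves the iterate unchanged, because each $w\in\mathcal W$ is trivial in $G$. Hence $x_k=e_g$ for some $g$ of length at most $N$. At least one generator is nontrivial, so $f(x_k)\ge L/(4n)$. This proves (ii).

\paragraph{Undecidability.} It remains to show that triviality is undecidable for presentations whose generators are involutions. We use the Adian--Rabin construction in the following form~\cite[Lemma~3.6]{Miller}. Given a finite presentation of a group $K$ and a word $v$, one can add finitely many generators and relators to obtain a group $K_v$ such that
\begin{itemize}
\item $K$ embeds in $K_v$ if $v\ne1$ in $K$;
\item the normal closure of $v$ is all of $K_v$.
\end{itemize}
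Take a finitely presented group $K_0$ with undecidable word problem, and a word $u$ in its generators. Let $K=K_0*\langle t\mid t^2\rangle$ and $v=utu^{-1}t$. Then $K_v$ is trivial exactly when $u=1$ in $K_0$.

The word $v$ lies in the normal closure of $t$. So the finitely generated group $K_v$ is generated by finitely many conjugates of $t$. Such conjugates can be found by enumerating consequences of the relators. Tietze transformations then give a presentation of $K_v$ on generators $s_1,\dots,s_n$ with $s_i^2=1$, where we repeat a generator if needed to ensure $n\ge2$. Its relators can be written without inverses, and so they define a word method. This method satisfies (i) exactly when $u=1$. \qed

\end{document}
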